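\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
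\DeclareMathOperator{\sign}{sign}

\title{Optimal Recovery with an Unknown Activation\\ and Adversarial Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector $\cv\in\R^k$ from the output $\vv=f(A\cv+\bv)+\ev$ of a single-layer network with $d$ neurons, where the activation $f$ is unknown and $\ev$ contains $s$ outliers. The usual decoder, the generalized LASSO, treats the nonlinearity as noise. For the ReLU and oblivious outliers, its error is known to be $O(\sqrt{(k+s)\log d/d})$. We show that, in the absence of a random bias, the optimal error is of order $(k+s)/d^2$, even for adversarial outliers. The upper bound holds for every nondecreasing $f$ that is strictly increasing on a fixed interval, with no smoothness assumption, and the lower bound holds for every matrix $A$. For Gaussian $A$, one linear program without tuning parameters attains this error, up to a factor $\sqrt{\log(ed/s)}$ on $s$.

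When the bias is random, unknown and of size $\sigma$, the same program incurs the additional error $\sqrt{k\sigma}/d+\sigma\sqrt{k/d}+\sigma s/d$, up to the same factor. We prove that each term is necessary up to logarithms. The $d^{-2}$ rate extends to log-concave weights, to sparse signals and, given a rough initial estimate, to piecewise monotone activations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A single-layer network with weights $A\in\R^{d\times k}$, bias $\bv\in\R^d$ and activation $f:\R\to\R$ maps a latent vector $\cv$ to $f(A\cv+\bv)$, where $f$ acts on each coordinate. The leading example is $\relu(x)=\max(0,x)$. In the robust recovery problem, we are given $A$ and
\begin{align}
\label{eq:model}
\vv=f(A\cv+\bv)+\ev,\qquad \|\ev\|_0\le s,
\end{align}
and we wish to estimate the unit vector $\cv$.

Mazumdar and Rawat~\cite{MR18} studied this problem for the ReLU, as a nonlinear counterpart of the decoding problem of Cand\`es and Tao~\cite{CT05}. For Gaussian $A$ and outliers chosen without knowledge of $A$, they obtained the error $O(\sqrt{(k+s)\log d/d})$. Their decoder builds on the generalized LASSO of Plan and Vershynin~\cite{PV16}, which fits a linear model and therefore needs no knowledge of $f$. In exchange, the departure of $f$ from linearity acts as noise of constant size. An error of order $\sqrt{k/d}$ remains even when the observations are exact~\cite{TAH15}, and for non-Gaussian weights the error need not tend to zero~\cite{GK18}. This leads to two questions.
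\begin{enumerate}
\item \textbf{Adversarial outliers:} Is recovery possible when $\ev$ is chosen with full knowledge of $A$ and $\cv$? This was left open in~\cite{MR18}.
\item \textbf{The price of an unknown activation:} Is the error $\sqrt{k/d}$ forced by our ignorance of $f$? If it is not, what is the optimal error, and can it be reached efficiently?
\end{enumerate}

There is a large literature on recovery with an unknown nonlinearity. Rank correlation estimators~\cite{Han87} are designed for noisy observations, where the error is of order $d^{-1/2}$. Recent work sharpens the uniform guarantees for the generalized LASSO~\cite{ABC26}, studies adversarial corruption in single-index models~\cite{DCB26}, and approximates the best square loss over unknown monotone activations~\cite{WZDD25}. Faster rates are known under further assumptions. Regression within slices of the response improves on $d^{-1/2}$ for regular, noiseless activations~\cite{KK21}. For a \emph{known} quantizer with $L$ levels, the optimal error is $k/(dL)$ up to logarithms~\cite{CY24}, and adversarial sign flips in the one-bit case are treated in~\cite{MM24}.

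Closest to our result is the work of Nguyen, Goyal and Varshney~\cite{NGV11}, who reconstruct a vector from the ordering of $d$ frame coefficients, without outliers. They observed in simulations that the mean squared error decays as $d^{-4}$. Our first theorem proves this decay for a linear programming decoder and determines the dependence on the dimension. We are not aware of an earlier guarantee of order $d^{-2}$ for \eqref{eq:model}.

\medskip
\noindent\textbf{Main result for robust recovery.} Let $f$ be nondecreasing, and strictly increasing on a fixed interval. Suppose that $\bv=0$; a bias common to all neurons can be absorbed into $f$. For Gaussian $A$ and $d\ge C(k+s)$, the optimal error under adversarial outliers is
\begin{align}
\label{eq:headline}
\Theta\Big(\frac{k+s}{d^2}\Big).
\end{align}
A linear program that knows neither $f$ nor $s$ attains \eqref{eq:headline} with $s\sqrt{\log(ed/s)}$ in place of $s$ (Theorem~\ref{thm:main}, Remark~\ref{rem:count} and Theorem~\ref{thm:lower}). In particular, with $d=O(k)$ neurons and a small constant fraction of adversarial outliers, its error is $O(1/d)$. The LASSO bounds are of constant order in this regime.

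The decoder sorts the observations and subtracts the rows of $A$ that become neighbors. Among the $d$ numbers $\ip{\av_i}{\cv}$, there are about $m$ neighboring pairs at distance at most $m/d^2$. Each gives a nearly exact equation $\ip{\av_i-\av_j}{\cv}\approx0$ in which $f$ does not appear, and an outlier disturbs only a bounded number of pairs. The decoder cannot tell which neighbors are this close. It does not need to, because a one-sided loss ignores every pair that is correctly ordered.

Several ingredients are classical. Minimizing order violations under a linear normalization goes back to Srinivasan and Shocker~\cite{SS73}, and pairing neighbors in the response to Hsing and Carroll~\cite{HC92}. Our comparison of clean and corrupted terms follows the analysis of $\ell_1$ decoding~\cite{CT05,DMT07}, with the small-ball method of~\cite{KM15}.

\medskip
\noindent\textbf{Main result for random bias.} Suppose that the biases are i.i.d.\ and hidden from the decoder, with $\avg|b_i|\le\sigma\le1$. Up to logarithmic factors, the optimal error is
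\begin{align}
\label{eq:headline2}
\frac{k+s}{d^2}+\frac{\sqrt{k\sigma}}{d}+\sigma\sqrt{\frac kd}+\frac{\sigma s}{d},
\end{align}
and the same program attains it without knowing $\sigma$ (Theorems~\ref{thm:bias} and~\ref{thm:lower}). Thus the coefficient of $\sqrt{k/d}$ is the actual noise level, however nonlinear $f$ may be. For the ReLU and constant $\sigma$, this gives adversarial robustness and replaces the term $\sqrt{s\log d/d}$ of~\cite{MR18} by $(s/d)\sqrt{\log(ed/s)}$. The model of~\cite{MR18} also allows dense noise after the activation, which we do not treat.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:tools} sets up the notation, tools and model. Section~\ref{sec:robust} presents the decoder and proves the $d^{-2}$ rate, and Section~\ref{sec:bias} adds the random bias. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:ext} treats non-monotone activations and sparse signals.

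\section{Notations and Technical Tools}
\label{sec:tools}

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\av_1,\dots,\av_d$ for the rows of $A$. For the unit vector $\cv$ under discussion, $\tv=A\cv$ and $\xv^\perp=\xv-\ip{\xv}{\cv}\cv$. We assume $2\le k\le d$ and $0\le s\le d$, and put
\[
s_\alpha=s\log^{1/\alpha}(ed/s),\qquad \alpha\in\{1,2\},
\]
with $s_\alpha=0$ when $s=0$. Note that $s\le s_\alpha$. The positive constants $C$ and $\kappa'$ may change from line to line. Unless stated otherwise, constants depend only on the parameters $I$ and $K$ of Section~\ref{sec:system}.

\subsection{Techniques to count random pairs}
We use two standard facts, whose short proofs are recalled in Appendix~\ref{app:tools}.

\begin{theorem}[\bf Uniform small-ball bound, cf.~\cite{KM15}]
\label{thm:small}
Let $\zv_1,\dots,\zv_m$ be independent random vectors in a Euclidean space of dimension at most $k$. Suppose that $\pr(\ip{\zv_p}{\hv}\ge\kappa)\ge\kappa>0$ for every $p$ and every unit $\hv$, and that $m\ge Ck/\kappa^2$ for a large absolute constant $C$. Then, with probability at least $1-e^{-\kappa^2m/8}$, every unit $\hv$ satisfies $\ip{\zv_p}{\hv}\ge\kappa$ for at least $\kappa m/2$ indices $p$.
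\end{theorem}

\begin{theorem}[\bf Poisson comparison]
\label{thm:poisson}
Draw $d$ independent points from a law $\mu$, and let $\mu(B)\le1/2$. An event that depends only on the unordered collection of points in $B$ has probability at most $4$ times its probability under a Poisson process of intensity $d\cdot\mu$.
\end{theorem}

\subsection{System Model}
\label{sec:system}

\noindent\textbf{Model for recovery.} Let $I$ be a bounded open interval, and let $\Fc_I$ be the class of nondecreasing functions $f:\R\to\R$ that are strictly increasing on $I$. These functions may have jumps, and may be flat outside $I$. The ReLU belongs to $\Fc_I$ for every $I\subset(0,\infty)$. The decoder receives $A$ and the vector $\vv$ of \eqref{eq:model}. The outliers may depend on $A$, $\cv$, $\bv$ and $f$, and $\Sc$ denotes their support. Since the scale of $\cv$ can be absorbed into $f$, we take $\|\cv\|=1$.

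\medskip
\noindent\textbf{Model for the weights.} The rows of $A$ are independent copies of a vector $\av$. For $K\ge1$ and $\alpha\in\{1,2\}$, we call them \emph{$(I,K,\alpha)$-regular} if the following hold for all orthonormal $\xv,\hv$:
\begin{enumerate}
\item $\avg\exp(|\ip{\av}{\xv}/K|^\alpha)\le2$, and $\ip{\av}{\xv}$ has a density bounded by $K$;
\item $(\ip{\av}{\xv},\ip{\av}{\hv})$ has a density that is at least $1/K$ on $I\times[-1/K,1/K]$.
\end{enumerate}
The density of $\ip{\av}{\xv}$ on $I$ is then at least $2/K^2$. Standard Gaussian rows are regular with $\alpha=2$ for every $I$ and some $K=K(I)$. Every isotropic log-concave law is regular with $\alpha=1$, any $I\subset(-1/20,1/20)$ and an absolute constant $K$, by the density and tail bounds in~\cite[Section~5]{LV07}. Shrinking $I$ preserves regularity and enlarges $\Fc_I$, so in the proofs we assume $|I|\le1/(2K)$.

\section{Robust recovery with an unknown activation}
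\label{sec:robust}

Sort the coordinates of $\vv$ in increasing order, breaking ties by index. Let $\Ec(\vv)$ be the set of ordered pairs $(i,j)$ such that $j$ immediately follows $i$ and $v_i<v_j$. For $p=(i,j)$, write $\zv_p=\av_i-\av_j$. Define also
\begin{align}
\label{eq:u}
\uv=\uv(\vv)=\frac1{d^2}\sum_{i,j:\,v_i<v_j}(\av_j-\av_i)=\frac1dA^T\wv(\vv),
\qquad w_i(\vv)=\frac1d\sum_{j}\sign(v_i-v_j)\in[-1,1].
\end{align}
The decoder solves the linear program
\begin{align}
\label{eq:lp}
\underset{\xv\in\R^k}{\text{minimize}}\quad \Lc(\xv)=\sum_{p\in\Ec(\vv)}\relu(\ip{\zv_p}{\xv})
\qquad\text{subject to}\quad\ip{\uv}{\xv}=1,
\end{align}
and returns $\hat\cv=\hat\xv/\|\hat\xv\|$ for any minimizer $\hat\xv$. If $\uv=0$, it returns an arbitrary unit vector.

\begin{theorem}
\label{thm:main}
Let the rows of $A$ be $(I,K,\alpha)$-regular and let $\bv=0$. There is a constant $C_0$ such that the following statements hold for every integer $m$ with $C_0(k+s_\alpha)\le m\le d/C_0$.
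\begin{enumerate}
\item[(a)] Fix a unit vector $\cv$. With probability at least $1-C_0e^{-m/C_0}$, for all $f\in\Fc_I$ and all $\ev$ with $\|\ev\|_0\le s$,
\[
\|\hat\cv-\cv\|\le C_0\,\frac{m}{d^2}.
\]
\item[(b)] If also $m\ge C_0k\log d$, then with the same probability this holds for all unit vectors $\cv$ simultaneously.
\end{enumerate}
\end{theorem}

For $s=0$, integrating the tail bound in (a) gives $\avg\|\hat\cv-\cv\|^2\le Ck^2/d^4$.

The proof rests on three lemmas, the first of which is deterministic. For $p=(i,j)$, put $\Delta_p=\ip{\zv_p}{\cv}=t_i-t_j$, and call $p$ \emph{inverted} if $\Delta_p>0$. Let $\chi_p=-1$ for inverted pairs and $\chi_p=1$ for the others. Define
\[
\gv=\gv(\vv)=\sum_{p\in\Ec(\vv)\text{ inverted}}\zv_p,\qquad \vartheta=\frac{\|\uv^\perp\|}{\ip{\uv}{\cv}}.
\]
Since $\relu(x)=\relu(-x)+x$ and $\Lc(\cv)=\ip{\gv}{\cv}\ge0$, we have the identity
\begin{align}
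\label{eq:identity}
\Lc(\xv)-\Lc(\cv)=\sum_{p\in\Ec(\vv)}\relu(\chi_p\ip{\zv_p}{\xv})+\ip{\gv}{\xv-\cv}.
\end{align}
An index occurs at most once in each position of a pair in $\Ec(\vv)$. Hence $\gv$ is a combination of rows of $A$ with coefficients in $\{0,\pm1\}$.

\begin{lemma}
\label{lem:det}
Let $r,\kappa,n>0$. Suppose that, for every unit $\hv\perp\cv$, at least $n$ pairs $p\in\Ec(\vv)$ satisfy $|\Delta_p|\le r$ and $\chi_p\ip{\zv_p}{\hv}\ge\kappa$. If
\[
\ip{\uv}{\cv}>0,\qquad 6\vartheta r\le\kappa,\qquad \|\gv^\perp\|+\vartheta\ip{\gv}{\cv}<\kappa n/2,
\]
then $\|\hat\cv-\cv\|\le6r/\kappa$.
\end{lemma}

\begin{proof}
As $\Lc$ is positively homogeneous, we may replace the constraint in \eqref{eq:lp} by $\ip{\uv}{\xv}=\ip{\uv}{\cv}$. Then $\cv$ is feasible, and every feasible point has the form $\xv=(1+\beta)\cv+\hv$ with $\hv\perp\cv$ and $\beta=-\ip{\uv}{\hv}/\ip{\uv}{\cv}$. In particular, $|\beta|\le\vartheta\|\hv\|$.

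Let $\rho=3r/\kappa$. If $\|\hv\|=\rho$, then $|\beta|\le1/2$, and at least $n$ terms of the sum in \eqref{eq:identity} are at least $\kappa\rho-3r/2=\kappa\rho/2$. The other terms are nonnegative, so
\[
\Lc(\xv)-\Lc(\cv)\ge\rho\big(\kappa n/2-\|\gv^\perp\|-\vartheta\ip{\gv}{\cv}\big)>0.
\]
By convexity, $\Lc\le\Lc(\cv)$ on the segment from $\cv$ to a minimizer. Every minimizer therefore has $\|\hv\|<\rho$ and $1+\beta\ge1/2$. Its angle with $\cv$ is acute, with tangent at most $2\rho$, and this tangent bounds $\|\hat\cv-\cv\|$.
\end{proof}

The other two lemmas are proved in Appendix~\ref{app:robust}. Both assume regular rows.

\begin{lemma}
\label{lem:close}
There is a constant $C_1$ with the following property. Fix a unit $\cv$, let $1\le m\le d/C_1$, and put $r=C_1m/d^2$. With probability at least $1-4e^{-m/4}$, there are $m$ disjoint subintervals of $I$ of length $r$, each containing exactly two of $t_1,\dots,t_d$: one in its second fifth and one in its fourth fifth.
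\end{lemma}

\begin{lemma}
\label{lem:sums}
There is a constant $C_2$, and for each $\epsilon\in(0,1)$ a constant $C_\epsilon\ge12/\epsilon$, with the following property. If $C_\epsilon(k+s_\alpha)\le m\le d$, then with probability at least $1-2e^{-m/C_\epsilon}$, all $\wv\in[-1,1]^d$ satisfy
\begin{align}
\label{eq:sums}
\|A^T\wv\|\le C_2d,\qquad\text{and}\qquad \|A^T\wv\|\le\epsilon m\quad\text{if }\|\wv\|_0\le12s.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event \eqref{eq:sums}. The constant $\epsilon$ is fixed below, and $C_0$ is then taken large enough.

\medskip
\noindent\textbf{Close pairs detect every direction.} Take the $m$ intervals of Lemma~\ref{lem:close}, selected by a rule that depends only on $\tv$. Each gives a pair $(i,j)$ with $0<t_j-t_i\le r$. Let $\Wc$ be the set of these disjoint pairs. Conditionally on $\tv$, the vectors $\zv_p^\perp$, $p\in\Wc$, are independent.

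If $t_i\in I$ and $\hv\perp\cv$ is a unit vector, regularity shows that each of the events $\ip{\av_i}{\hv}\ge1/(2K)$ and $\ip{\av_i}{\hv}\le-1/(2K)$ has conditional probability at least $1/(2K^3)$. (Almost surely this holds for a countable dense set of $\hv$, and hence for all $\hv$.) Theorem~\ref{thm:small} thus applies with $\kappa=1/(4K^6)$. Except with probability $e^{-\kappa^2m/8}$,
\begin{align}
\label{eq:spread}
\big|\{p\in\Wc:\ip{\zv_p}{\hv}\ge\kappa\}\big|\ge\kappa m/2\qquad\text{for all unit }\hv\perp\cv.
\end{align}

\noindent\textbf{Most close pairs survive the outliers.} Let $f\in\Fc_I$ be arbitrary. The intervals $[f(t_i),f(t_j)]$, $(i,j)\in\Wc$, are nondegenerate and disjoint, and each contains $f(t_l)$ only for $l\in\{i,j\}$. So $(i,j)\in\Ec(\vv)$ unless $i$ or $j$ lies in $\Sc$, or a corrupted value falls in this interval. Each outlier removes at most one pair in each of these two ways. Hence
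\begin{align}
\label{eq:survive}
|\Wc\setminus\Ec(\vv)|\le2s\le\kappa m/4.
\end{align}

\noindent\textbf{Lower bound on $\ip{\uv}{\cv}$.} Let $I_-$ and $I_+$ be the first and last thirds of $I$. By the Chernoff bound, except with probability $2e^{-\kappa'd}$, the middle third of each contains at least $\kappa_1d$ of the $t_i$, for a constant $\kappa_1>0$. Consider the sum
\[
d^2\ip{\uv}{\cv}=\sum_{v_i<v_j}(t_j-t_i).
\]
Terms with $i,j\notin\Sc$ are positive. At least $(\kappa_1d-s)^2$ of them have $t_i\in I_-$ and $t_j\in I_+$, and these are at least $|I|/3$. By \eqref{eq:sums}, the terms with an index in $\Sc$ have total absolute value at most
\[
d\sum_{i\in\Sc}|t_i|+s\sum_{j}|t_j|\le\epsilon md+C_2sd\le(1+C_2)md.
\]
As $m\le d/C_0$, we obtain
\begin{align}
\label{eq:norm}
\ip{\uv}{\cv}\ge\kappa_2:=\kappa_1^2|I|/24,\qquad \|\uv\|\le C_2,\qquad\vartheta\le C_2/\kappa_2.
\end{align}

\noindent\textbf{Completing the proof of (a).} Since $f$ is nondecreasing, every inverted pair in $\Ec(\vv)$ contains an index of $\Sc$. So $\gv$ involves at most $4s$ rows, and $\|\gv\|\le\epsilon m$. Fix $\epsilon$ such that $(1+C_2/\kappa_2)\epsilon<\kappa^2/16$. Since $r\le1/d$, we have $12\vartheta r\le\kappa$ when $C_0$ is large. By \eqref{eq:spread} and \eqref{eq:survive}, Lemma~\ref{lem:det} applies with $n=\kappa m/4$ and with $\kappa/2$ in place of $\kappa$. It gives $\|\hat\cv-\cv\|\le12C_1m/(\kappa d^2)$. None of the events used depends on $f$ or $\ev$.

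\medskip
\noindent\textbf{Uniformity in $\cv$.} The events above that depend on $\cv$ fail with probability at most $Ce^{-\kappa'm}$. If $m\ge C_0k\log d$, we can impose them at all points of a $d^{-4}$-net of the sphere, which has at most $(3d^4)^k$ points.

Let $\cv$ be any unit vector and $\cv_0$ a nearest net point. By \eqref{eq:sums}, $\|\av_i\|\le C_2d$, so $|\ip{\av_i}{\cv-\cv_0}|\le C_2d^{-3}<r/10$ for all $i$. The pairs selected for $\cv_0$ therefore stay in their intervals, keep their order and remain adjacent when $\cv_0$ is replaced by $\cv$. The points counted in $I_\pm$ stay there as well. Thus \eqref{eq:survive} and \eqref{eq:norm} hold for $\cv$. Every unit $\hv\perp\cv$ is within $d^{-4}$ of a unit vector orthogonal to $\cv_0$, so \eqref{eq:spread} holds with the threshold $\ip{\zv_p}{\hv}\ge\kappa/2$. This is all that the previous step used.
\end{proof}

\begin{remark}[Erasures]
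\label{rem:erase}
The theorem remains true, on the same event, if the decoder is run only on the rows in a set $\Omega\subset[d]$, which may depend on the data. It suffices that there is a set $\Sc$ of size at most $s$ such that $v_i=f(t_i)$ for $i\in\Omega\setminus\Sc$, and $\Omega$ contains every $i\notin\Sc$ with $t_i\in I$. Indeed, no other row needs to be present for \eqref{eq:survive} or \eqref{eq:norm}, and every inverted pair still meets $\Sc$.
\end{remark}

\begin{remark}[Removing the logarithm]
\label{rem:count}
If running time is ignored, $s_\alpha$ can be replaced by $s$. Among unit vectors $\xv$ with $\ip{\uv}{\xv}>0$, minimize the number of $p\in\Ec(\vv)$ with $\ip{\zv_p}{\xv}>0$. Let $C(k+s)\le m\le d/C$ for a large $C$. At $\cv$ the count is at most $2s$. If $\|\xv^\perp\|>r/\kappa$, it is at least $\kappa m/2-2s>2s$, by \eqref{eq:spread} and \eqref{eq:survive}. So the minimizer is within $2r/\kappa$ of $\cv$ or $-\cv$. The second possibility is excluded by \eqref{eq:norm}, which only needs Lemma~\ref{lem:sums} with a small multiple of $d$ in place of $m$.
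\end{remark}

\section{Robust recovery with a random bias}
\label{sec:bias}

We now give each neuron its own bias, unknown to the decoder. Clean pairs may then be inverted. For Gaussian weights, their contributions to $\gv^\perp$ largely cancel.

\begin{theorem}
\label{thm:bias}
Let $A$ have i.i.d.\ standard Gaussian entries, and let $b_1,\dots,b_d$ be i.i.d.\ and independent of $A$, with $\avg|b_i|\le\sigma\le K$. Fix a unit $\cv$, a function $f\in\Fc_I$ and $\eta\in(0,1)$. There is $C_0=C_0(I,K,\eta)$ such that, if $d\ge C_0(k+s_2)$, then with probability at least $1-\eta$ the decoder \eqref{eq:lp} satisfies
\[
\|\hat\cv-\cv\|\le C_0\left(\frac{k+s_2}{d^2}+\frac{\sqrt{k\sigma}}{d}+\sigma\sqrt{\frac kd}+\frac{\sigma s_2}{d}\right)
\]
for all $\ev$ with $\|\ev\|_0\le s$. On the same event, the bound holds for every activation $\psi\circ f$ with $\psi$ strictly increasing.
\end{theorem}

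Write $\tau_i=t_i+b_i$. The following substitute for Lemma~\ref{lem:close} is proved in Appendix~\ref{app:bias}.

\begin{lemma}
\label{lem:close2}
In the setting of Theorem~\ref{thm:bias}, there is a constant $C_3$ with the following property. Let $1\le m\le d/C_3$ and $r=C_3m(\sigma+1/d)/d$. With probability at least $1-4e^{-m/4}$, there are $m$ disjoint subintervals of $I$, each containing exactly two of $\tau_1,\dots,\tau_d$, whose indices $i,j$ satisfy $|t_i-t_j|\le r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Constants may now depend on $\eta$. Put
\[
D=d\min\{1,d\sigma\},\qquad m=\big\lceil C_4\big(k+s_2+\sqrt{kD}\big)\big\rceil.
\]
We choose a small $\epsilon$, then a large $C_4$, and then $C_0$ so large that $m/d$ is small. The constants $C$ in the first three steps do not depend on these choices. Each event below, and the event \eqref{eq:sums}, can be arranged to fail with probability at most $\eta/10$.

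Let $\yv=f(\tv+\bv)$, $\uv_0=\uv(\yv)$ and $\gv_0=\gv(\yv)$. Conditionally on $(\tv,\bv)$, the coefficients of the rows in $\uv_0$ and $\gv_0$ are fixed, and the $\av_i^\perp$ are independent standard Gaussian vectors in $\cv^\perp$.

\medskip
\noindent\textbf{Close pairs.} Let $\Wc$ consist of the pairs of Lemma~\ref{lem:close2}, ordered so that $\tau_i<\tau_j$. Given $(\tv,\bv)$, the vectors $\chi_p\zv_p^\perp$, $p\in\Wc$, are independent centered Gaussians with covariance twice the identity. So Theorem~\ref{thm:small} applies with $\kappa=1/3$. The argument for \eqref{eq:survive}, with $\tau_i$ in place of $t_i$, shows that at most $2s$ of these pairs are missing from $\Ec(\vv)$. The first hypothesis of Lemma~\ref{lem:det} therefore holds with $n=m/12$.

\medskip
\noindent\textbf{Upper bound on $\vartheta$.} The quantity $\ip{\uv_0}{\cv}=d^{-2}\sum_{y_i<y_j}(t_j-t_i)$ has variance $O(1/d)$, since terms with disjoint indices are independent. By symmetry, its mean is $(1-1/d)\,\avg[t_2\sign(y_2-y_1)]$.

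Given $(\tau_1,b_2)$, the sign is a nondecreasing function of $t_2$, so the conditional expectation is nonnegative. When $\tau_1\in I$, it equals $2\phi(\tau_1-b_2)$, where $\phi$ is the standard normal density. The event $\{\tau_1\in I,\ |b_2|\le2K\}$ has probability bounded below. Chebyshev's inequality thus gives $\ip{\uv_0}{\cv}\ge\kappa'$. Moreover, $\avg\|\uv_0^\perp\|^2\le k/d$.

The difference $|w_i(\vv)-w_i(\yv)|$ is at most $2$ on $\Sc$ and at most $2s/d$ elsewhere. By \eqref{eq:sums} and $s\le\epsilon m$,
\begin{align}
\label{eq:udiff}
\|\uv-\uv_0\|\le C\epsilon m/d.
\end{align}
With Markov's inequality, we conclude that $\ip{\uv}{\cv}>0$ and
\begin{align}
\label{eq:theta}
\vartheta\le C\big(\sqrt{k/d}+\epsilon m/d\big).
\end{align}

\noindent\textbf{Upper bound on $\gv$.} An inverted pair $(i,j)\in\Ec(\yv)$ satisfies
\[
0<t_i-t_j<b_j-b_i.
\]
For given $i\ne j$, this event has probability at most $\sigma$. The expected number of inverted pairs in $\Ec(\yv)$ is therefore at most $D$, and $\avg\|\gv_0^\perp\|^2\le2kD$. The same display gives $\ip{\gv_0}{\cv}\le2\|\bv\|_1$. By Markov's inequality,
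\[
\|\gv_0^\perp\|\le C\sqrt{kD},\qquad\ip{\gv_0}{\cv}\le Cd\sigma.
\]
Changing one observation deletes at most three neighboring pairs and creates at most three. So $\gv-\gv_0$ involves at most $12s$ rows, with coefficients of size at most $2$, and $\|\gv-\gv_0\|\le2\epsilon m$. We combine these bounds with \eqref{eq:theta} and $\sigma\sqrt{kd}\le K\sqrt{kD}$ to get
\[
\|\gv^\perp\|+\vartheta\ip{\gv}{\cv}\le C\big(\sqrt{kD}+\epsilon m\big).
\]

\noindent\textbf{Completing the proof.} For small $\epsilon$ and large $C_4$, the last bound is less than $m/72=\kappa n/2$. Since $r\le K+1$, \eqref{eq:theta} gives $6\vartheta r\le\kappa$ for large $C_0$. Lemma~\ref{lem:det} yields
\[
\|\hat\cv-\cv\|\le18C_3\,\frac{m(\sigma+1/d)}{d}.
\]
Finally, $(\sigma+1/d)\sqrt{kD}/d$ is at most $2\sqrt{k\sigma}/d$ if $\sigma\le1/d$, and at most $2\sigma\sqrt{k/d}$ otherwise. Also $\sigma k/d\le\sigma\sqrt{k/d}$. This proves the bound. Replacing $f$ by $\psi\circ f$ changes neither $\Ec(\yv)$ nor $\uv_0$, which proves the last assertion.
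\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that no decoder improves on \eqref{eq:headline}, or on \eqref{eq:headline2} by more than a logarithmic factor. The decoder may use the values of $\vv$ as well as their order. The term $k/d^2$ comes from the cell-counting argument that is standard in quantization (see, e.g.,~\cite{NGV11,CY24}).

\begin{theorem}
\label{thm:lower}
Let $d\ge3$, and consider any decoder, possibly randomized, that receives $(A,\vv)$.
\begin{enumerate}
\item[(a)] Let $\bv=0$. There is a distribution on unit vectors $\cv$ with the following property. For every matrix $A$, one can choose a strictly increasing $f$ and an $s$-sparse $\ev$, as functions of $(A,\cv)$, so that $\|\hat\cv-\cv\|\ge(k+s)/(26d^2)$ with probability at least $1/2$.
\item[(b)] Let $A$ be standard Gaussian and $0\le\sigma\le1$. There are a unit vector $\cv$, a bias law with $\avg|b_i|\le\sigma$, and a randomized choice of a strictly increasing $f$ and an $s$-sparse $\ev$ given $(A,\bv)$, such that with probability at least $1/8$,
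\[
\|\hat\cv-\cv\|\ge\kappa'\left(\frac{k+s}{d^2}+\frac{\sqrt{k\sigma}}{d\log^{1/4}d}+\sigma\sqrt{\frac kd}+\frac{\sigma s}{d}\right).
\]
Here $\kappa'>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat each term separately. A ball of radius $\rho$ contains at most a fraction $\rho^{k-1}$ of the unit sphere of $\R^k$, because surface area is monotone under inclusion of convex bodies. For (a), we condition on the randomness of the decoder.

\medskip
\noindent\textbf{The term $k/d^2$.} Let $\cv$ be uniform on the sphere, and let $f$ send the distinct values among the $t_i$ to $1,2,\dots$ in order. Almost surely, $\vv$ is determined by the cell containing $\cv$ in the arrangement of the hyperplanes $(\av_i-\av_j)^\perp$, $\av_i\ne\av_j$. The number of cells is at most
\[
2\sum_{l\le k-1}\binom{d^2}{l}\le2\Big(\frac{ed^2}{k-1}\Big)^{k-1}.
\]
With $\rho=(k-1)/(4ed^2)$, the error is at most $\rho$ with probability at most $2\cdot4^{-(k-1)}\le1/2$.

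\medskip
\noindent\textbf{The term $s/d^2$.} Let $\cv$ be uniform on a fixed great circle. For each pair of indices, $t_i-t_j$ either vanishes identically on the circle or has two zeros, which we call crossings. There are at most $d^2$ crossings, counted with multiplicity. Cutting at every $(s+1)$-th crossing gives at most $2d^2/(s+1)$ open arcs, each containing at most $s$ crossings.

Choose a reference point $\cv_0$ in each arc, and let $\Sc$ contain one index from each pair that crosses in the arc. For any $\cv$ in the arc, $A\cv$ and $A\cv_0$ have the same order and the same ties outside $\Sc$. So there is a strictly increasing $f$ with $f(A\cv)=A\cv_0$ outside $\Sc$, and the outliers can make $\vv=A\cv_0$. With $\rho=(s+1)/(4d^2)$, the error is at most $\rho$ with probability at most $1/2$.

The larger of the two values of $\rho$ is at least $(k+s)/(26d^2)$. This proves (a), and averaging gives the first term of (b). For the other terms, let $\sigma>0$ and $b_i\sim N(0,\sigma^2)$. We use the fact that two Gaussian vectors with independent coordinates of variance $\sigma^2$, whose means are at distance $x$, have total variation distance at most $x/(2\sigma)$.

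\medskip
\noindent\textbf{The term $\sigma s/d$.} Let $s\ge1$, let $f$ be the identity, and take unit vectors $\cv,\cv'$ at distance $\rho=\sigma s/(2d)$. Given $A$, couple their clean outputs optimally in each coordinate. The expected number of disagreements is at most $d\rho/(2\sigma)=s/4$. When the signal is $\cv$, the adversary can therefore present the output for $\cv'$ with probability at least $3/4$. For one of the two signals, the error is at least $\rho/2$ with probability at least $3/8$.

\medskip
\noindent\textbf{The term $\sigma\sqrt{k/d}$.} We use Assouad's argument. Let $\omega$ be uniform on $\{\pm1\}^{k-1}$ and put $\cv_\omega=(\sqrt{1-\rho^2},\zeta\omega)$, where $\rho=\zeta\sqrt{k-1}\le1/2$. Suppose that flipping any one sign changes the law of $(A,\vv)$ by at most $1/2$ in total variation. Then each sign of $\omega$ is misread from $\hat\cv$ with probability at least $1/4$. With probability at least $1/8$, at least an eighth of the signs are misread, and then $\|\hat\cv-\cv_\omega\|\ge\rho/3$. For the identity activation, the total variation distance is at most $\zeta\sqrt d/\sigma$. So we may take $\zeta=\sigma/(2\sqrt d)$.

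\medskip
\noindent\textbf{The term $\sqrt{k\sigma}/d$.} We may assume $\sigma\ge k/d^2$, since otherwise the first term is larger. Use the same family with
\[
\Lambda=4\sqrt{\log d},\qquad\zeta=\frac{\sqrt{\sigma/\Lambda}}{8d}\le\sigma,
\]
and let $f$ replace the $\tau_i$ by their ranks. Two neighboring signals give $\tau_i=\bar t_i\pm\zeta\xi_i+b_i$. Here $\xi$ is a column of $A$, and $\bar\tv$ is independent of $\xi$, with i.i.d.\ $N(0,1-\zeta^2)$ entries.

Let $V$ be the set of indices $i$ such that $|\bar t_i-\bar t_j|\le2\sigma\Lambda$ for some $j\ne i$. Then $\avg|V|\le3d^2\sigma\Lambda$. Under either signal, $\max_i|\tau_i-\bar t_i|\le\sigma\Lambda$ except with probability $2d^{-3}$. In that case, the ranks are unchanged if $\tau_i$ is replaced by $\bar t_i$ for all $i\notin V$. The total variation distance is thus at most
\[
4d^{-3}+\frac{\zeta}{\sigma}\,\avg\|\xi_V\|\le4d^{-3}+\frac\zeta\sigma\sqrt{3d^2\sigma\Lambda}=4d^{-3}+\frac{\sqrt3}{8}<\frac12.
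\]
This gives the error $\zeta\sqrt{k-1}/3$, as required.
\end{proof}

\begin{remark}
For Gaussian $A$, the activation can be drawn independently of the data, at an arbitrarily small loss in probability. For every $M$ and $\eta>0$, there are random integers $X_1<\dots<X_M$ such that any two subsequences of equal length are within $\eta$ in total variation~\cite{GST23}. Partition the line into $M$ intervals that separate the $\tau_i$ with probability at least $1-\eta$. On the $l$-th interval, put $f(x)=X_l+U_l+\eta'\arctan x$, with $U_l$ independent and uniform on $[0,1/2]$. For small $\eta'$, the clean output can be simulated from its ranks up to $O(\eta)$ in total variation, so its values give the decoder no advantage.
\end{remark}

\section{Non-monotone activations and sparse signals}
\label{sec:ext}

In this section, $A$ is standard Gaussian and $\bv=0$.

\subsection{Recovery with a piecewise monotone activation}

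Suppose that removing at most $J$ points splits $(-1,1)$ into intervals on each of which $f$ is strictly monotone. We assume nothing about $f$ elsewhere. This includes $|x|$, nonconstant polynomials and sinusoids. The decoder knows only $J$.

Divide $(-1,1)$ into $2J+1$ open intervals $I_l$ of length $\ell=2/(2J+1)$. Given a unit estimate $\cv^0$, one \emph{round} consists of two steps.
\begin{enumerate}
\item For each $l$, run \eqref{eq:lp} on the set $\Omega_l$ of rows for which $\ip{\av_i}{\cv^0}$ lies in the middle third of $I_l$. Choose the sign of the output so that its inner product with $\cv^0$ is nonnegative.
\item Among the $2J+1$ outputs, return one that minimizes the radius of the smallest ball centered at it containing $J+1$ of the outputs.
\end{enumerate}

\begin{theorem}
\label{thm:nonmono}
There is $C_0=C_0(J)$ such that the following holds for every fixed unit $\cv$ and every integer $m$ with $C_0(k+s_2)\le m\le d/C_0$. With probability at least $1-C_0e^{-m/C_0}$, for all $f$ as above, all $s$-sparse $\ev$, and all unit $\cv^0$ with $\|\cv^0-\cv\|\le1/C_0$, two rounds return a vector within $C_0m/d^2$ of $\cv$.
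\end{theorem}

\begin{proof}
Except with probability $e^{-d/2}$, we have $\|A\|\le3\sqrt d$. In a round with input $\cv^0$, let
\[
\Sc'=\Sc\cup\{i:|\ip{\av_i}{\cv^0-\cv}|\ge\ell/9\},\qquad\text{so that}\qquad|\Sc'|\le s+729\,d\,\|\cv^0-\cv\|^2/\ell^2.
\]
The function $f$ is strictly monotone on at least $J+1$ of the $I_l$. Fix such an interval, and let $I$ be its middle ninth. Every $i\notin\Sc'$ with $t_i\in I$ belongs to $\Omega_l$. Every $i\in\Omega_l\setminus\Sc'$ has $t_i$ within $5\ell/18$ of the center of $I_l$.

If $f$ increases on $I_l$, its restriction to this last range extends to a member of $\Fc_I$. Theorem~\ref{thm:main}(a) and Remark~\ref{rem:erase} then apply, with $\Sc'$ as the set of outliers. If $f$ decreases, they apply to $-\cv$, $-I$ and $x\mapsto f(-x)$, and the first step corrects the sign. If $J+1$ outputs are within $\rho$ of $\cv$, the second step selects a ball of radius at most $2\rho$ that contains one of them. So the error of the round is at most $3\rho$.

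Let $C'$ be the largest constant given by Theorem~\ref{thm:main} for these finitely many intervals. In the first round, $|\Sc'|/d$ is as small as we wish when $C_0$ is large. We may thus use the theorem with $\lfloor d/C'\rfloor$ in place of $m$, and the round has error at most $3/d$. In the second round, $729d(3/d)^2/\ell^2<1$, so $\Sc'=\Sc$ and the error is at most $3C'm/d^2$. We have used at most $4(2J+1)$ instances of the event in Theorem~\ref{thm:main}(a), and none depends on $f$, $\ev$ or $\cv^0$.
\end{proof}

The initial estimate may be computed from the same data. For example, suppose that $f$ is fixed and $\mu=\avg[T(f(t_1))t_1]>0$ for a function $T$ bounded by $1$. Then $d^{-1}\sum_iT(v_i)\av_i$ has expected distance $O(\sqrt{(k+s)/d})$ from $\mu\cv$, uniformly over the outliers. Its normalization can serve as $\cv^0$ once $d/(k+s)$ is large in terms of $\mu$ and $J$.

\subsection{Recovery of a sparse signal}

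We finally let $\cv\in\R^N$ have at most $k$ nonzero entries, where $N$ may be much larger than $d$. This version of the decoder has one tuning parameter.

\begin{theorem}
\label{thm:sparse}
Let $A\in\R^{d\times N}$, and fix $f\in\Fc_I$ and a $k$-sparse unit vector $\cv$. Let $m$ be an integer with $C_0(k\log(eN/k)+s_2)\le m\le d/C_0$, for a large $C_0=C_0(I)$. Add the term $\frac{m}{8\sqrt k}\|\xv\|_1$ to the objective of \eqref{eq:lp}. Then, with probability at least $1-C_0e^{-m/C_0}$, we have $\|\hat\cv-\cv\|\le C_0m/d^2$ for all $s$-sparse $\ev$.
\end{theorem}

\begin{proof}
Put $\epsilon=1/100$, $k'=k\log(eN/k)$ and $|\xv|_k=\max\{\|\xv\|,\|\xv\|_1/\sqrt k\}$, so that $|\cv|_k=1$. Let $|\cdot|_k^*$ be the dual norm. A standard Gaussian vector $\xi$ satisfies $\avg|\xi|_k^*\le C\sqrt{k'}$~\cite{PV13}. By Gaussian concentration,
\begin{align}
\label{eq:dual}
\pr\big(|\xi|_k^*>C\sqrt{k'}+\sqrt{2x}\big)\le e^{-x}.
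\end{align}
There are at most $(2ed/n)^n$ vectors $\wv\in\{0,\pm1\}^d$ with at most $n$ nonzero entries. Except with probability $e^{-x}$, all of them satisfy
\[
|A^T\wv|_k^*\le C\sqrt n\big(\sqrt{k'}+\sqrt{n\log(ed/n)}+\sqrt x\big).
\]
Take $n=d$ and $n=12s$, with $x$ a small multiple of $m$. By convexity, \eqref{eq:sums} holds in the dual norm, and so does \eqref{eq:udiff}.

Let $\Wc$ and $r=C_1m/d^2$ be as in the proof of Theorem~\ref{thm:main}. That proof gives $|\Wc\setminus\Ec(\vv)|\le2s$, $\ip{\uv}{\cv}\ge\kappa_2$ and $|\gv|_k^*\le\epsilon m$. Let $\uv_0=\uv(f(\tv))$. Given $\tv$, the vector $\uv_0^\perp$ is a centered isotropic Gaussian in $\cv^\perp$, with variance at most $1/d$ in each direction. By \eqref{eq:dual} and \eqref{eq:udiff}, $|\ip{\uv}{\hv}|\le C\sqrt{m/d}\,|\hv|_k$ for all $\hv\perp\cv$. After rescaling the constraint as in Lemma~\ref{lem:det}, feasible points therefore have the form $\xv=(1+\beta)\cv+\hv$ with $\hv\perp\cv$ and $|\beta|\le\epsilon|\hv|_k$.

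Next, conditionally on $\tv$, consider
\[
Z=\sup_{\hv\perp\cv,\ |\hv|_k\le1}\Big|\sum_{p\in\Wc}\Big(\relu(\ip{\zv_p}{\hv})-\frac{\|\hv\|}{\sqrt\pi}\Big)\Big|.
\]
The summands are independent and centered. Symmetrization and contraction~\cite{LT91} give $\avg Z\le C\sqrt{mk'}$. Moreover, $Z$ is a $\sqrt{2m}$-Lipschitz function of the underlying standard Gaussians. Hence $Z\le\epsilon m$ except with probability $e^{-\kappa'm}$.

Now take a feasible point with $|\hv|_k=\rho:=32r$. Then $|\beta|\le1/2$ and $|\xv-\cv|_k\le2\rho$. The pairs of $\Wc\setminus\Ec(\vv)$ contribute at most $\epsilon m\rho$ to $\sum_{p\in\Wc}\relu(\ip{\zv_p}{\hv})$. So \eqref{eq:identity} gives
\[
\Lc(\xv)-\Lc(\cv)\ge m\|\hv\|/2-2mr-4\epsilon m\rho.
\]
Since $\cv$ is $k$-sparse,
\[
\|\xv\|_1-\|\cv\|_1\ge\|\hv\|_1-2\sqrt k\,\|\hv\|-\sqrt k\,|\beta|.
\]
The penalized objective thus exceeds its value at $\cv$ by at least
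\[
m\Big(\frac{\|\hv\|}{4}+\frac{\|\hv\|_1}{8\sqrt k}-2r-5\epsilon\rho\Big)\ge m\rho\Big(\frac18-\frac1{16}-\frac1{20}\Big)>0.
\]
By convexity, every minimizer has $|\hv|_k<\rho$, and so $\|\hat\cv-\cv\|\le2\rho$.
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:tools}}
\label{app:tools}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $Z$ be the supremum over halfspaces $H$ of $|\sum_p(\mathbf 1\{\zv_p\in H\}-\pr(\zv_p\in H))|$. Halfspaces have VC dimension at most $k+1$. Symmetrization and Dudley's entropy bound, which require only independence, give $\avg Z\le C\sqrt{km}\le\kappa m/4$~\cite[Section~8.3]{Ver18}. Changing one vector changes $Z$ by at most $1$. The bounded differences inequality gives $\pr(Z>\kappa m/2)\le e^{-\kappa^2m/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Given the number $n$ of points in $B$, those points have the same law in both models. Let $P_\lambda$ be the Poisson mass function with mean $\lambda$, and let $q=\mu(B)$. The ratio of the two probabilities of seeing $n$ points is $P_{d(1-q)}(d-n)/P_d(d)$. Since $\max_jP_\lambda(j)\le\lambda^{-1/2}$ and $P_d(d)\ge1/(e\sqrt d)$, this ratio is at most $e\sqrt2<4$.
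\end{proof}

\section{Proofs of Section~\ref{sec:robust}}
\label{app:robust}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
We have $r\le1/d\le1/C_1$. For large $C_1$, the interval $I$ thus contains at least $|I|/(2r)$ disjoint intervals of length $r$. The density of $t_i$ on $I$ lies between $2/K^2$ and $K$. In the Poisson model, these intervals have the required property independently, each with probability at least
\[
e^{-K}\Big(\frac{2dr}{5K^2}\Big)^2.
\]
The expected number that do is at least $\kappa'd^2r=\kappa'C_1m\ge2m$. By the Chernoff bound, there are fewer than $m$ with probability at most $e^{-m/4}$. Since $\pr(t_i\in I)\le K|I|\le1/2$, Theorem~\ref{thm:poisson} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Fix a set $T$ of $n\ge1$ rows and a unit vector $\hv$. By regularity and Markov's inequality,
\[
\pr\Big(\sum_{i\in T}|\ip{\av_i}{\hv}/K|^\alpha>n+y\Big)\le e^{-y}.
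\]
Take $y=k\log5+n\log(ed/n)+x$, and apply a union bound over all $T$ and a $1/2$-net of the sphere. By H\"older's inequality, except with probability $e^{-x}$,
\[
\sum_{i\in T}|\ip{\av_i}{\hv}|\le Kn^{1-1/\alpha}(n+y)^{1/\alpha}\le C\big(n\log^{1/\alpha}(ed/n)+k+x\big)
\]
for all such $T$ and all net points $\hv$. The left side is a seminorm in $\hv$, so twice this bound holds on the whole sphere. It therefore bounds $\|A^T\wv\|$ for every $\wv\in[-1,1]^d$ with $\|\wv\|_0\le n$.

The choice $n=x=d$ gives the first inequality of \eqref{eq:sums}. The second is trivial for $s=0$. For $s\ge1$, the choice $n=12s$ and $x=m/C_\epsilon$ gives the bound $Cm/C_\epsilon$, which is at most $\epsilon m$ for large $C_\epsilon$.
\end{proof}

\section{Proofs of Section~\ref{sec:bias}}
\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:close2}]
The density of $\tau_i$ is at most $1$, so $\pr(\tau_i\in I)\le1/2$. We may therefore apply Theorem~\ref{thm:poisson} to the points $(t_i,b_i)$. For large $C_3$, the interval $I$ contains at least $d|I|/2$ disjoint intervals of length $1/d$. Fix one of them, $Q$, and let $\nu$ be the Poisson intensity restricted to $\{(t,b):t+b\in Q\}$. Its total mass is at most $1$.

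We have $\pr(|b_i|\le2\sigma)\ge1/2$, and the normal density is bounded below within distance $2K$ of $I$. Hence the part of $\nu$ with $|b|\le2\sigma$ has mass at least a constant $\kappa_3>0$. On this part, $t$ lies in an interval of length $1/d+4\sigma$. Since $r\le\sigma+1/d$, that interval can be split into at most $5(\sigma+1/d)/r$ pieces of length at most $r$. By the Cauchy--Schwarz inequality,
\[
(\nu\otimes\nu)\{|t-t'|\le r\}\ge\frac{\kappa_3^2\,r}{5(\sigma+1/d)}=\frac{\kappa_3^2C_3m}{5d}.
\]
The probability that $Q$ receives exactly two points, and that they satisfy $|t-t'|\le r$, is at least $1/(2e)$ times this quantity. These events are independent for different $Q$. The expected number that occur is at least $\kappa'C_3m\ge2m$. The Chernoff bound and Theorem~\ref{thm:poisson} give the claim.
\end{proof}

\end{document}
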